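# The Robustness of Deepest Regression in Polynomial Time, for Gaussian and Poincaré Designs

Claude

*Autonomous unpublished manuscript*

The deepest regression has breakdown value $\frac13$ when the conditional median is linear, but the known exact algorithms for it are exponential in the dimension $p$. We show that for regular designs its robustness can be attained in polynomial time. Suppose the regressors are Gaussian with unknown covariance, or that they satisfy a Poincaré inequality and have bounded marginal densities, with constants independent of $p$. The errors may be skewed and heteroscedastic, and need no moments. For each fixed $\gamma>0$ we construct an estimator, with time and sample size polynomial in $p$, that matches the bias bound of the deepest regression to within $\gamma$ under every fraction $\varepsilon\le\frac13$ of added outliers. For polynomially large samples of Gaussian regressors and arbitrary responses, we also compute a fit whose depth is within $\gamma$ of the maximum. The degrees of the polynomials depend on $\gamma$.

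*AMS subject classifications:* 62F35, 62J05, 68W25.

*Key words and phrases:* approximation scheme, breakdown value, Poincaré inequality, regression depth.

## 1. INTRODUCTION

Consider a response $y$ and regressors $x\in\mathbb R^d$, and put $p=d+1\ge2$ and $z=(x^t,1)^t$. A fit $\theta\in\mathbb R^p$ has residual $r_\theta=y-z^t\theta$. Rousseeuw and Hubert [21] rank fits as follows.

**DEFINITION 1.** The regression depth of $\theta$ relative to a distribution $H$ of $(x,y)$ is
$$\operatorname{rdepth}(\theta,H)=1-\sup_{\|v\|=1,\ c\in\mathbb R}H\big(r_\theta\cdot(v^tx-c)<0\big).$$
A maximizer $T^*(H)$ is called a deepest regression.

Van Aelst and Rousseeuw [22] studied $T^*$ in the model $\mathscr H$ of distributions with a positive density and $\operatorname{med}(y\mid x)=z^t\tilde\theta$ for some $\tilde\theta$. They measure the error of $\theta$ by the mass $d_H(\theta,\tilde\theta)$ lying between the two hyperplanes, and show that
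$$\operatorname{rdepth}(\theta,H)=\tfrac12-d_H(\theta,\tilde\theta).\tag{1}$$
For $H_\varepsilon=(1-\varepsilon)H+\varepsilon G$, the depth of any fit exceeds $(1-\varepsilon)\operatorname{rdepth}(\theta,H)$ by an amount between $0$ and $\varepsilon$. Hence
$$d_H\big(T^*(H_\varepsilon),\tilde\theta\big)\le\frac{\varepsilon}{1-\varepsilon}.\tag{2}$$
This bound does not depend on $p$. It reaches $\frac12$ at $\varepsilon=\frac13$, the breakdown value found in [22]. The maximum bias of $T^*$ is treated in [1] and its minimax rates in [12].

The obstacle to using (2) is computation. Even evaluating the depth is NP-hard when $p$ grows [2], and the fast method MEDSWEEP [23] is a heuristic. Polynomial-time robust regression methods exist, for instance [3, 9, 20]. Their guarantees need a sufficiently small $\varepsilon$, together with moment or independence conditions on the errors. List decoding [16] allows large $\varepsilon$, but also restricts the errors. Other noise models are studied in [5, 6, 10]. None of these results gives (2) on $\mathscr H$ or approximates the maximal depth.

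We obtain both, under conditions on the regressors alone. A *slab* of half-width $t$ is a set $\{|v^tx-c|\le t\}$ with $\|v\|=1$.

**DEFINITION 2.** For $K\ge1$, the class $\mathscr D_K$ consists of the laws of $x$ with finite moments such that

- (P) $\operatorname{Var}f(x)\le K\,E\|\nabla f(x)\|^2$ for every polynomial $f$;
- (S) every slab of half-width $t$ has probability at most $Kt$.

Examples with $K$ independent of $p$ are independent log-concave regressors of unit variance, and strongly log-concave laws with covariance bounded below.

Theorem 1 attains (2), up to any fixed $\gamma$, with time and sample size polynomial in $p$. It holds for designs in $\mathscr D_K$ with $K$ fixed, and for all nondegenerate Gaussian designs. The outliers may be leverage points chosen after seeing the sample. Theorem 2 is a polynomial-time approximation scheme for the deepest regression itself, for polynomially large Gaussian designs and arbitrary responses. Time counts exact arithmetic operations, symmetric eigenproblems, and linear and convex quadratic programs of polynomial size. We do not analyze rounding.

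Several tools are borrowed. Filtering comes from [7], and its use with polynomials and a large threshold is as in [17]. The induction on the degree under (P) follows [18], and the polynomials of Section 3 are used under (P) in [19]. Dimension reduction through low-degree tensors is used in [8] to learn Gaussian halfspaces, which amounts to evaluating the depth of one fit. Polynomial $L^1$ regression is from [15], and our tree searches are energy arguments in the manner of [11]. The new steps are a search over fits that is insensitive to the scales of the errors (Lemma 1), and two ways to dispose of the part of the target that the search cannot find (Lemma 7 and Theorem 2).

Section 2 describes the search and Section 3 proves a decoupling lemma. Section 4 treats bias and breakdown, and Section 5 the maximal depth. Section 6 concludes.

## 2. TILTED $L^1$ FITS

Let $\nu$ be a probability measure on the $n$ data points, and write $\nu f$ for the integral of $f$. In this section we assume that $\nu x=0$ and $\nu(v^tx)^2\le B^2$ for all unit $v$, where $B\ge1$. The convex set
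$$\mathcal Z=\{\nu(sz):\ s\text{ a function on the data with }|s|\le1\}$$
then lies in the ball of radius $B$.

**DEFINITION 3.** For $\xi\in\mathcal Z$, the tilted $L^1$ fit $\theta(\xi)$ is a minimizer of $\nu|r_\theta|+\xi^t\theta$.

This is a regression analogue of geometric quantiles [4]. The linear program is bounded below, so a minimizer exists. By optimality, $\xi=\nu(sz)$ for some $|s|\le1$ that equals $\operatorname{sgn}r_{\theta(\xi)}$ wherever the residual is nonzero. We search over the bounded parameter $\xi$ in place of $\theta$.

Fix $0<\beta\le\frac12$ and put $\rho=\beta^3/(8B)$. Suppose a rule assigns to each fit $\theta$ a finite set $\mathcal U(\theta)\subset\mathbb R^d$. Build a tree with root $\xi=0$ and height $\lceil16B^2/\beta^6\rceil$. The children of $\xi$ are the Euclidean projections on $\mathcal Z$ of
$$\xi-\tfrac18\beta^3(u',a'),\qquad u'\in\mathcal U(\theta(\xi)),\quad a'\in\rho\mathbb Z\cap[-1,1].$$
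The fits $\theta(\xi)$ at the nodes are called *visited*. Their number is bounded in terms of $B$, $\beta$ and $\max|\mathcal U(\theta)|$.

**LEMMA 1.** *For every fit $\theta^*$ there is a visited fit $\theta$ with one of the following properties.*

(i) *Outside some slab of half-width $\beta$, the set $\mathcal W=\{r_\theta\ne0,\ \operatorname{sgn}r_\theta\ne\operatorname{sgn}r_{\theta^*}\}$ has $\nu$-mass at most $\beta+4B^2\beta^2$.*

(ii) *We have $\theta^*-\theta=R\,(u,a)$ with $R>0$ and $\|(u,a)\|=1$, and no element of $\mathcal U(\theta)$ is within $\rho$ of $u$.*

*Proof.* Put $s^*=\operatorname{sgn}r_{\theta^*}$ and $\xi^*=\nu(s^*z)$. Take a node $\xi=\nu(sz)$ with fit $\theta$. If $\theta=\theta^*$ then (i) holds. Otherwise write $\theta^*-\theta=R(u,a)$ with $\|(u,a)\|=1$, and put $\ell=u^tx+a$. Since $r_\theta-r_{\theta^*}=R\ell$, we have $(s-s^*)\ell\ge0$ everywhere, and $|s-s^*|\ge1$ on $\mathcal W$. Thus
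$$Q:=\langle\xi-\xi^*,(u,a)\rangle=\nu\big((s-s^*)\ell\big)\ge\nu(1_{\mathcal W}|\ell|).$$

Suppose $Q\le\beta^3$. Then $\nu(\mathcal W\cap\{|\ell|>\beta^2\})\le\beta$. If $\|u\|\ge\beta$, the set $\{|\ell|\le\beta^2\}$ lies in a slab of half-width $\beta$. If $\|u\|<\beta$, then $|a|\ge\frac34$ and this set lies in $\{|u^tx|\ge\frac12\}$, which has mass at most $4B^2\beta^2$. So (i) holds.

Suppose $Q>\beta^3$ and (ii) fails. Some $w=(u',a')$ used in the tree is within $2\rho$ of $(u,a)$. Then $\|w\|\le2$ and $\langle\xi-\xi^*,w\rangle\ge Q-4B\rho\ge\beta^3/2$. The corresponding child $\xi'$ satisfies
$$\|\xi'-\xi^*\|^2\le\|\xi-\xi^*\|^2-\beta^6/16.$$
Start at the root, where $\|\xi-\xi^*\|\le B$, and pass to such a child as long as (i) and (ii) both fail. If the last level is reached, then $\xi=\xi^*$ there, so $Q=0$ and (i) holds. ∎

## 3. DECOUPLING

Define symmetric tensors $A_l(x)$, the Appell polynomials of $\nu$, by
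$$\frac{e^{w^tx}}{\nu e^{w^tx}}=\sum_{l\ge0}\frac{\langle A_l(x),w^{\otimes l}\rangle}{l!}.$$
Tensors carry the Frobenius norm. We have $A_0=1$ and $\nu A_l=0$ for $l\ge1$. If $T$ is symmetric with slices $T_i$, and $q$ is a polynomial, then
$$\partial_i\langle A_l,T\rangle=l\langle A_{l-1},T_i\rangle,\qquad q=\sum_l\frac{\langle\nu\nabla^lq,A_l\rangle}{l!}.\tag{3}$$
Both identities follow by comparing coefficients in the generating function.

**DEFINITION 4.** The measure $\nu$ is $(B,k)$-*tame* if $\nu\langle A_l,T\rangle^2\le(B^ll!)^2\|T\|^2$ for $1\le l\le k$ and all symmetric $T$.

Tameness can be checked by an eigenvalue computation. It is translation invariant, and we always center a tame measure so that $\nu x=0$. Section 2 then applies.

**LEMMA 2.** *If $\nu$ is $(B,k)$-tame and $\|u\|\le1$, then $\nu|u^tx|^l\le2B^ll!$ for $l\le k$.*

*Proof.* Let $X=u^tx$ and $M(t)=\nu e^{tX}=\sum_l\mu_lt^l$. The coefficient of $t^l$ in $M'/M$ is $\nu(X\langle A_l,u^{\otimes l}\rangle)/l!$, of absolute value at most $B^{l+1}$ for $l\le k$. Hence $(l+1)|\mu_{l+1}|\le\sum_{j\le l}B^{j+1}|\mu_{l-j}|$, and $|\mu_l|\le B^l$ for $l\le k+1$. This settles even $l$, and odd $l$ follow by Cauchy–Schwarz. ∎

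Call a function on $\mathbb R$ or $\mathbb R^2$ *$\delta$-smooth* if it takes values in $[-1,1]$ and is $(1/\delta)$-Lipschitz.

**LEMMA 3.** *Given $B$ and $\delta$, there are $k=k(B,\delta)\ge2$ and a finite set of polynomials of degree at most $k$ with the following property. For every $\delta$-smooth $\varphi$, some $P$ in the set satisfies $E|\varphi-P|(X_1,X_2)\le\delta$ whenever $E|X_i|^l\le2B^ll!$ for $l\le k$ and $i=1,2$.*

This is a form of Bernstein's weighted approximation theorem, and is proved in the Appendix.

Given finitely many symmetric tensors $T$ and $\tau>0$, view each $T$ as a matrix with $d$ rows. Let $V$ be the span of the eigenvectors of $\sum TT^t$ with eigenvalue above $\tau^2$, and let $\Pi$ be the projection on $V$. For $u_1,\dots,u_l$ in the unit ball, replacing one factor at a time gives
$$\dim V\le\sum\|T\|^2/\tau^2,\qquad|\langle T,u_1\otimes\dots\otimes u_l-\Pi u_1\otimes\dots\otimes\Pi u_l\rangle|\le l\tau.\tag{4}$$
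Write $V^+$ for $V$ enlarged by one orthogonal direction, if there is one. Any vector can be moved into $V^+$ by an orthogonal map $O$ that fixes $V$ pointwise. Below, $\zeta\sim N(0,I_d)$ is independent of the point drawn from $\nu$.

**LEMMA 4.** *Let $k=k(B,\delta)$. There is $\tau=\tau(B,\delta)\in(0,1)$ such that the following holds for every $(B,k)$-tame $\nu$. Given $N$ functions $g$ on the data with $|g|\le1$, one can compute in polynomial time a subspace $V$, of dimension bounded in terms of $B,\delta,N$, such that for each $g$ and each $\delta$-smooth $\varphi$:*

(a) *If $\|u\|\le1$ and $\|\Pi u\|\le\tau$, then $|\operatorname{Cov}_\nu(g,\varphi(u^tx))|\le3\delta$.*

(b) *Suppose also that $B=2$ and $\|\nu x^{\otimes l}-E\zeta^{\otimes l}\|\le\tau$ for $l\le2k$. Put $x'=\Pi x+(I-\Pi)\zeta$. Then for $\|u\|,\|v\|\le1$,*
$$|\nu\, g\varphi(u^tx,v^tx)-E\,g\varphi(u^tx',v^tx')|\le3\delta,\qquad|\nu\varphi(u^tx)-E\varphi(u^t\zeta)|\le3\delta.$$

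*Proof.* The tensors $T_l=\nu(gA_l)$, $1\le l\le k$, have norm at most $B^ll!$. Form $V$ from them, over all $g$. By Lemmas 2 and 3, replacing $\varphi$ by its polynomial $P$ costs at most $2\delta$ in (a). By (3),
$$\nu\,gP(u^tx,v^tx)=\sum_{i,j}\frac{\nu\,\partial_1^i\partial_2^jP(u^tx,v^tx)}{i!\,j!}\,\langle T_{i+j},u^{\otimes i}\otimes v^{\otimes j}\rangle,\tag{5}$$
where $T_0=\nu g$. The coefficients are bounded in terms of $B$ and $\delta$.

For (a), take $v=0$. The covariance is the sum of the terms with $i\ge1$. By (4), $|\langle T_i,u^{\otimes i}\rangle|\le(i+B^ii!)\tau$, so the sum is at most $\delta$ in absolute value for small $\tau$.

For (b), the moments up to order $2k$ of $(u^tx,v^tx)$ and of $(u^tx',v^tx')$ differ from those of $(u^t\zeta,v^t\zeta)$ by at most $C(k)\tau$. For small $\tau$, Lemma 3 therefore applies to all three pairs, and the second claim follows. Now apply (3) to $q(x)=E_\zeta P(u^tx',v^tx')$. This gives (5) with $x'$ in the coefficients and $\Pi u,\Pi v$ in the tensor products. By the moment comparison and (4), the two expansions differ by at most $\delta$ for small $\tau$. ∎

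## 4. BIAS AND BREAKDOWN VALUE

Let $H$ have a density, and suppose that the law of $x$ either

- (a) belongs to $\mathscr D_K$, or
- (b) is a nondegenerate Gaussian law with unknown mean and covariance.

The estimator is told which case holds. The data consist of $m\ge(1-\varepsilon)n$ independent points from $H$, with empirical distribution $H_m$, and $n-m$ arbitrary points. Here $\varepsilon\le\frac13$ is unknown. Put
$$\varepsilon'=\frac\varepsilon{1-\varepsilon},\qquad b_H(\theta)=E_H\big|H(y<z^t\theta\mid x)-\tfrac12\big|.$$
Thus $b_H(\tilde\theta)=0$ for $H\in\mathscr H$.

Fix $0<\kappa\le1/50$, and in case (b) set $K=450/\sqrt\kappa$. The notation $O(\kappa)$ hides absolute constants only. Put
$$B^2=\frac{656K}\kappa,\quad\beta=\frac\kappa{KB},\quad h=\frac{\kappa^2}K,\quad J=\Big\{j\in\mathbb Z:|j|h\le\frac B\kappa+h\Big\},\quad\delta=\frac\kappa{|J|}.$$
Note that $\delta\le\kappa^4/(KB)$. Take $\rho$, $k$ and $\tau$ as in Sections 2 and 3.

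**LEMMA 5.** *For some $C=C(K,\kappa)$, there is an event of probability at least $1-p^C/n$, determined by the $m$ good points, on which the following holds.*

*First, $|H_m(S)-H(S)|\le\delta$ for every set $S$ defined by at most three polynomial inequalities of degree at most $k$.*

*Second, a polynomial-time algorithm finds a $(B,k)$-tame $\nu$ on the data such that, for some $\lambda\le\frac32$ and all functions $F$,*
$$|\lambda\nu F-H_mF|\le\varepsilon'+4\kappa\quad\text{if }|F|\le1,\tag{6}$$
$$H_mF\le\lambda\nu F+4\kappa\quad\text{if }0\le F\le1.\tag{7}$$
*In case (b) the algorithm first changes $x$ affinely, and in the new coordinates its law belongs to $\mathscr D_K$.*

The proof is in the Appendix. We work on this event and in these coordinates, which does not affect depths.

Let $\sigma_\theta=1$ where $r_\theta\ge0$ and $\sigma_\theta=-1$ elsewhere. Define the *imbalance*
$$U(\theta)=1-\min_{\deg q\le k}\nu|\sigma_\theta-q(x)|\in[0,1],$$
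which is computed by a linear program. Let $f_\theta$ be a minimizing polynomial, truncated to $[-1,1]$. Since $|\sigma-f|=1-\sigma f$ for $\sigma=\pm1$ and $|f|\le1$,
$$U(\theta)\le\nu(\sigma_\theta f_\theta).\tag{8}$$

**LEMMA 6.** *Every fit satisfies $1-2\operatorname{rdepth}(\theta,H)\le\lambda U(\theta)+\varepsilon'+O(\kappa)$.*

*Proof.* Fix a unit $v$ and $c\in\mathbb R$, and let $\varphi(t)$ be $(t-c)/\beta$ truncated to $[-1,1]$. Lemmas 2 and 3 give $U(\theta)\ge\nu(\sigma_\theta\varphi(v^tx))-\delta$. By (6), (S) and the first part of Lemma 5,
$$\lambda U(\theta)\ge E_H[\sigma_\theta\operatorname{sgn}(v^tx-c)]-\varepsilon'-O(\kappa).$$
The supremum of this expectation is $1-2\operatorname{rdepth}(\theta,H)$. ∎

We now specify the rule $\mathcal U$. Given $\theta$, build a second tree of vectors $u'\in\mathbb R^d$, with root $0$ and height $\lceil2/(\tau\rho)^2\rceil$. At a node $u'$ do the following.

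1. Enumerate the $O(n^2)$ sign functions $\sigma$ of the fits $\theta+(tu',c)$, with $t,c\in\mathbb R$.
2. Select a maximal set of these fits whose sign functions are $\delta$-separated in $L^1(\nu)$. Call them *representatives*. The signs are given by halfplanes in $(u'^tx,r_\theta)$, so the number of representatives is bounded in terms of $\delta$ [14].
3. Apply Lemma 4 to the functions $\sigma_\eta$ and $\sigma_\eta f_\eta$, for all representatives $\eta$, to obtain $V$.
4. Take as children the vectors $u'+w$, with $w$ in a $(\tau\rho/2)$-net of the unit ball of $V$.

Let $\mathcal U(\theta)$ be the set of nodes. The *candidates* are the visited fits of Section 2 and all representatives in their trees. Their number is bounded in terms of $K$ and $\kappa$. **The estimator $T_n$ is a candidate of least imbalance.**

The idea of the next lemma is as follows. If the search stalls, the undiscovered part of $\theta^*$ acts like an independent random intercept. Since $\theta^*$ is balanced on average over this intercept, some fixed intercept is balanced too.

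**LEMMA 7.** *For every $\theta^*$ some candidate $\eta$ satisfies $\lambda U(\eta)\le2b_H(\theta^*)+\varepsilon'+O(\kappa)$.*

*Proof.* Write $\sigma^*=\sigma_{\theta^*}$ and $\chi_j(t)=(1-|t/h-j|)_+$. Let $F$ be a truncated polynomial of degree at most $k$, or a sum $\sum_{j\in J}\chi_j(v^tx)f_j(x)$ with such $f_j$. Then $|F|\le1$, so $E_H\sigma^*F\le2b_H(\theta^*)$. Write
$$\chi_j=\int_0^11\{\chi_j>t\}\,dt,\qquad f_j=\int_{-1}^11\{f_j>t\}\,dt-1.$$
A slab is given by one quadratic inequality. By Lemma 5, each summand of $\sigma^*F$ therefore has the same mean under $H_m$ and $H$ up to $9\delta$. Hence
$$H_m(\sigma^*F)\le2b_H(\theta^*)+9\kappa.\tag{9}$$

Take $\theta$ from Lemma 1. In case (i), (S), Lemma 5 and (7) give $H_m(\mathcal W)=O(\kappa)$. Also $H_m(r_\theta=0)\le\delta$, so $H_m(\sigma_\theta\ne\sigma^*)=O(\kappa)$. Now (8), (6) and (9) show that $\eta=\theta$ works.

In case (ii), every node $u'$ of the second tree has $\|u-u'\|>\rho$. If $\|\Pi(u-u')\|>\tau\|u-u'\|$ and $\|u-u'\|\le1$, then some child lowers the squared distance to $u$ by at least $\frac34\tau^2\rho^2$. The distance at the root is at most $1$. So there is a node where
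$$L=\|u-u'\|>0,\qquad v=(u-u')/L,\qquad\|\Pi v\|\le\tau.$$
At this node put
$$X=v^tx,\qquad Y=\frac{r_\theta-Ru'^tx-Ra}{RL},$$
so that $r_{\theta^*}=RL(Y-X)$.

Let $\sigma_j=2\cdot1\{Y\ge jh\}-1$. This is the sign function of $\theta+(Ru',Ra+RLjh)$, so some representative $\eta_j$ has $\nu|\sigma_j-\sigma_{\eta_j}|\le\delta$. Abbreviate $\chi_j=\chi_j(X)$, and define
$$F=\sum_{j\in J}\chi_jf_{\eta_j},\qquad G=\sum_{j\in J}\chi_j\sigma_jf_{\eta_j}.$$
By Lemma 4(a) and (8), $\nu(\chi_j\sigma_jf_{\eta_j})\ge\nu\chi_j\cdot U(\eta_j)-4\delta$. Moreover $\sum_{j\in J}\nu\chi_j\ge\nu(|X|\le B/\kappa)\ge1-\kappa^2$. Therefore
$$\nu G\ge\min_{j\in J}U(\eta_j)-5\kappa.\tag{10}$$

It remains to compare $G$ with $\sigma^*F$ on the good points. Put $D_j=\sigma_{j-1}-\sigma_{j+1}\in\{0,2\}$. Where $\chi_j>0$, both $\sigma_j$ and $\sigma^*$ lie between $\sigma_{j+1}$ and $\sigma_{j-1}$. Thus
$$|G-\sigma^*F|\le\sum_{j\in J}\chi_jD_j,\qquad\sum_j\nu D_j\le4.$$
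At most $4/\kappa$ indices have $\nu D_j>\kappa$. For each of them, (S) gives $H_m(\chi_jD_j)\le2(Kh+\delta)\le4\kappa^2$. For any other index, Lemma 4(a), applied to $\sigma_{\eta_{j\pm1}}$, gives $\nu(\chi_jD_j)\le\kappa\,\nu\chi_j+10\delta$. The sum over these other indices is a function with values in $[0,2]$ and $\nu$-mean at most $11\kappa$. By (7), its $H_m$-mean is $O(\kappa)$.

Hence $H_m|G-\sigma^*F|=O(\kappa)$. By (6) and (9), $\lambda\nu G\le2b_H(\theta^*)+\varepsilon'+O(\kappa)$, and (10) completes the proof. ∎

**THEOREM 1.** *For every $\gamma>0$ and $K\ge1$ there are a constant $C$ and a deterministic estimator $T_n$, computable in time $(np)^C$, with the following property. Let $H$ have a density and a design of type (a) or (b), the type being known. Let the data consist of $m\ge(1-\varepsilon)n$ independent points from $H$ and $n-m$ further points, with $\varepsilon\le\frac13$. Then with probability at least $1-p^C/n$, for all choices of the further points,*
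$$\operatorname{rdepth}(T_n,H)\ge\frac12-\inf_\theta b_H(\theta)-\frac\varepsilon{1-\varepsilon}-\gamma.$$

*Proof.* Combine Lemmas 6 and 7, with $\kappa$ a small multiple of $\gamma$. Both trees have size bounded in terms of $K$ and $\kappa$, and the work at each node is polynomial in $n$ and $p^k$. ∎

**COROLLARY 1.** *If in addition $H\in\mathscr H$, then on the same event*
$$d_H(T_n,\tilde\theta)\le\frac\varepsilon{1-\varepsilon}+\gamma.$$
*If $\gamma<\frac12$ and $\varepsilon<(1-2\gamma)/(3-2\gamma)$, then $T_n$ lies in a bounded set that does not depend on the outliers.*

*Proof.* The first claim follows from (1). In the second, $\operatorname{rdepth}(T_n,H)$ is bounded away from zero, and such depth regions are bounded [22, Lemma 4]. ∎

For example, let $x\sim N(\mu,\Sigma)$ with independent $N(0,1)$ errors, and let $e$ be the error in the slope vector. Then $d_H\ge\pi^{-1}\arctan\|\Sigma^{1/2}e\|$. So $\|\Sigma^{1/2}e\|\le\tan(\pi(\varepsilon'+\gamma))$ whenever $\varepsilon'+\gamma<\frac12$, in every dimension.

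## 5. MAXIMAL DEPTH

We now drop every assumption on the responses. Let $H_n$ be the empirical distribution of the data. *Standardized* regressors have sample mean $0$ and sample covariance $I$.

**THEOREM 2.** *For every $\gamma>0$ there are a constant $C$ and a deterministic algorithm, running in time $(np)^C$, with the following property. Suppose that the moments of order at most $C$ of the standardized regressors are within $p^{-C}$ of those of $N(0,I_d)$. Then for all responses $y_1,\dots,y_n$ its output satisfies*
$$\operatorname{rdepth}(T_n,H_n)\ge\max_\theta\operatorname{rdepth}(\theta,H_n)-\gamma.$$

The hypothesis can be checked from the data. By Chebyshev's inequality, independent regressors from any nondegenerate Gaussian law satisfy it with probability at least $1-p^{C'}/n$, where $C'=C'(\gamma)$.

*Proof.* Let $\nu=H_n$ in standardized coordinates. For small $\kappa$ put
$$B=2,\quad\beta=\kappa,\quad\rho=\frac{\beta^3}{8B},\quad h=\kappa\rho,\quad M=\Big\lceil\frac1{\kappa^2h}\Big\rceil,\quad\delta=\frac\kappa M.$$
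The Appell polynomials of $N(0,I_d)$ are the Hermite polynomials, for which $E\langle A_l,T\rangle^2=l!\,\|T\|^2$. The Gram matrix of $A_l$ is a polynomial function of the moments of order at most $2l$. For large $C$, the measure $\nu$ is therefore $(2,k)$-tame and Lemma 4(b) applies. In particular, slabs of half-width $\beta$ have mass $O(\kappa)$.

*Evaluating the depth.* Put $\psi_t(s)=\min(1,s_+/t)$ and
$$S(\theta,v,c)=\nu\big[1\{r_\theta>0\}\psi_\beta(c-v^tx)+1\{r_\theta<0\}\psi_\beta(v^tx-c)\big].$$
The slab bound gives
$$\sup_{\|v\|=1,\,c}S(\theta,v,c)=1-\operatorname{rdepth}(\theta,\nu)+O(\kappa).\tag{11}$$
Apply Lemma 4 to the two indicators. If $O$ fixes $V$ pointwise, then replacing $x'$ by $O^tx'$ does not change its joint law with the data point. Hence $|S(\theta,v,c)-S(\theta,Ov,c)|\le12\delta$. Up to $O(\kappa)$, we may thus restrict $v$ to a $\delta$-net of the unit sphere of $V^+$. In $c$, the function $S$ is piecewise linear with at most $3n$ knots. So the depth of a given fit can be computed to within $O(\kappa)$.

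*The candidates.* Given $\theta$, divide the data into at most $2M$ bins according to $r_\theta$. There is one bin for each $j/M$-quantile, and one for each remaining open interval. The latter have mass at most $1/M$. Apply Lemma 4 to the indicators of the bins, and let $\mathcal U(\theta)$ be a $\delta$-net of the unit ball of $V^+$.

Run the search of Section 2. Every visited $\theta$ is a candidate. For such $\theta$, consider also the lines $\theta+t(u',a')$ with $u'\in\mathcal U(\theta)$ and $a'\in\delta\mathbb Z\cap[-1,1]$. On each line, take one candidate for each of the at most $2n+1$ patterns of residual signs. Output the candidate of largest computed depth.

*Correctness.* Let $\theta^*$ be deepest and take $\theta$ from Lemma 1. In case (i), Definition 1 gives
$$\operatorname{rdepth}(\theta,\nu)\ge\operatorname{rdepth}(\theta^*,\nu)-\nu(\mathcal W),$$
and $\nu(\mathcal W)=O(\kappa)$.

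In case (ii), $\|u-\Pi u\|\ge\rho/2$. Choose $O$ fixing $V$ with $Ou\in V^+$. Take $u'\in\mathcal U(\theta)$ within $\delta$ of $Ou$, and a grid point $a'$ within $\delta$ of $a$. The fit $\theta'=\theta+R(u',a')$ has the residual signs of a candidate. It may be far from $\theta^*$, but we show that it has nearly the same depth.

Let $Y$ be $r_\theta/R$ truncated to $[-1/\kappa,1/\kappa]$, and let $\bar Y$ be its minimum on each bin. The oscillations of $Y$ on the bins sum to at most $2/\kappa$, so
$$\nu|Y-\bar Y|\le\frac2{\kappa M}\le2\kappa h.$$
For $w\in\{u,Ou\}$ put $D_w=\bar Y-w^tx-a$. Given the data point, $w^tx'$ is Gaussian with standard deviation at least $\rho/2$. Apply Lemma 4(b) on each bin to a trapezoidal majorant of $1\{|D_w|\le h\}$. This gives
$$\nu(|D_w|\le h)\le3h/\rho+6M\delta=9\kappa.$$
By Markov's inequality, all of the following hold outside a set of mass $O(\kappa)$:

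- $|Y-\bar Y|\le h/2$ and $|(u'-Ou)^tx+a'-a|\le h/2$;
- $|u^tx+a|<1/\kappa$ and $|u'^tx+a'|<1/\kappa$;
- $|D_u|>h$ and $|D_{Ou}|>h$.

There $\operatorname{sgn}r_{\theta^*}=\operatorname{sgn}D_u$ and $\operatorname{sgn}r_{\theta'}=\operatorname{sgn}D_{Ou}$. Define
$$\varphi(s,t)=\psi_h(\bar Y-s-a)\psi_\beta(c-t)+\psi_h(s+a-\bar Y)\psi_\beta(t-c),$$
which is a fixed $\delta$-smooth function on each bin. Then, uniformly in $v$ and $c$,
$$S(\theta^*,v,c)=\nu\varphi(u^tx,v^tx)+O(\kappa),$$
$$S(\theta',Ov,c)=\nu\varphi((Ou)^tx,(Ov)^tx)+O(\kappa).$$
With $x'$ in place of $x$, the two expectations on the right are equal. By Lemma 4(b) they therefore differ by at most $12M\delta=12\kappa$. By (11), the depths of $\theta'$ and $\theta^*$ differ by $O(\kappa)$. Take $\kappa$ a small multiple of $\gamma$. ∎

Some condition on the design is needed.

**PROPOSITION 1.** *For arbitrary rational data, it is NP-hard to find a fit whose depth is within $\frac14$ of the maximum.*

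*Proof.* By [13], it is NP-hard to distinguish integer linear systems in which $90\%$ of the equations can be satisfied from those in which no real vector satisfies more than $10\%$. After a linear change of unknowns, all last coefficients are nonzero. Dividing by them turns the equations into data points. A fit passing through a fraction $q$ of the points has depth between $q$ and $(1+q)/2$. In the first case, an approximately deepest fit has depth at least $0.65$, so $q\ge0.3$. In the second case $q\le0.1$. ∎

## 6. CONCLUSIONS

For Gaussian designs, and for designs in $\mathscr D_K$ with $K$ fixed, the bias bound (2) and the breakdown value $\frac13$ of the deepest regression can be approached to any fixed accuracy in polynomial time. No condition is placed on the errors beyond those in [22]. For large Gaussian designs the maximal depth itself can be approximated, whatever the responses.

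These are complexity results, and the procedures are not practical. The constant $C$ is very large and we have not estimated it. We need $p^C$ observations, whereas the exact deepest regression needs only of order $p/\gamma^2$. Heavy-tailed designs are not covered, and in case (a) the design must be well conditioned in the given coordinates. We do not know whether the exponent in Theorem 1 can be made independent of $\gamma$.

## APPENDIX

*Proof of Lemma 3.* Put $|t|=|t_1|+|t_2|$ and $c=1/(4B)$. The functions $P(t)e^{-c|t|}$, with $P$ a polynomial, are dense in $C_0(\mathbb R^2)$. Indeed, suppose a finite signed measure $\mu$ annihilates them. The Fourier transform of $e^{-c|t|}\mu$ is analytic near $\mathbb R^2$ and vanishes to infinite order at $0$, so $\mu=0$.

The functions $\varphi e^{-c|t|}$, with $\varphi$ $\delta$-smooth, form a precompact set. So there is a finite set of polynomials in which each $\varphi$ has a $P$ with $|\varphi-P|\le\frac\delta8e^{c|t|}$. Let $k_0$ exceed their degrees. Outside a large ball, $1+|P|\le\frac\delta4(c|t|)^{k_0}/k_0!$. Choose $k\ge\max(k_0,2)$ so large that $e^{c|t|}\le2\sum_{l\le k}(c|t|)^l/l!$ on this ball. Then everywhere
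$$|\varphi-P|\le\frac\delta4\sum_{l\le k}\frac{(c|t|)^l}{l!}.$$
Since $E|X|^l\le2(2B)^ll!$, the expectation of the right side is at most $\delta$. ∎

*Proof of Lemma 5.* *The event.* The sets in the first claim form a class of VC dimension $p^{O(k)}$, so that claim follows from the Vapnik–Chervonenkis inequality.

Let $e(x)$ be the vector formed by an $H$-orthonormal basis of the polynomials in $x$ of degree at most $k$. Its length is $N\le p^k$. Let $\mathcal I$ be the set of good points with $\|e(x_i)\|^2\le N/\kappa$. Each good point is excluded with probability at most $\kappa$. The matrix $m^{-1}\sum_{\mathcal I}e(x_i)e(x_i)^t$ has mean at most the identity, and its entries have total variance at most $N^2/(\kappa m)$. By Chebyshev's inequality, we may include in the event that
$$|\mathcal I|\ge(1-2\kappa)m,\qquad\sum_{i\in\mathcal I}f(x_i)^2\le2m\,E_Hf^2\quad\text{for }\deg f\le k.$$
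If a bound derived below is seen to fail, the algorithm may stop and return $0$.

*Safe steps.* Start with weights $w_i=1$. Let $W=\sum w_i$, let $\nu$ have masses $w_i/W$, and put $\lambda=W/m$. A *step with $f$* multiplies each positive $w_i$ by
$$1-f(x_i)^2\big/\max_{w_j>0}f(x_j)^2.$$
It sets a weight to zero, so there are at most $n$ steps. Write $\nu_{\mathcal I}$ for the restriction of $\nu$ to $\mathcal I$, and call the step *safe* if $\nu_{\mathcal I}f^2\le\kappa\,\nu f^2$.

As long as all steps are safe, $\mathcal I$ loses total weight at most $\kappa n$. It therefore keeps weight at least $0.6n$. Consequently
$$\nu(\mathcal I)\ge0.6,\qquad\nu_{\mathcal I}\le H_m/0.6,\qquad\nu_{\mathcal I}f^2\le4E_Hf^2\quad(\deg f\le k).\tag{12}$$
The good points lose weight at most $2\kappa m+\kappa n\le4\kappa m$, and the other points have weight at most $\varepsilon'm$. This gives (6) and (7).

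*Case (a).* If $\nu$ is not tame, let $l$ be the least order at which Definition 4 fails. We show by induction that
$$E_H\langle A_j,T\rangle^2\le4(B^jj!)^2\|T\|^2\qquad\text{for }j<l.\tag{13}$$
This is clear for $j=0$. Let $1\le j\le l$ and $f=\langle A_j,T\rangle$ with $\|T\|=1$. By (P), (3) and the case $j-1$,
$$\operatorname{Var}_Hf\le s^2:=4K(B^jj!)^2/B^2.$$
Let $c$ be a $\nu$-median of $f$. Both $\{f\ge c\}$ and $\{f\le c\}$ have $\nu_{\mathcal I}$-mass at least $0.1$. By (12), $0.1(c-E_Hf)^2\le4s^2$. Hence $E_H(f-c)^2\le41s^2$.

If $j<l$, then $|c|\le B^jj!$, since a median is within one standard deviation of the mean. So $E_Hf^2\le82s^2+2c^2\le4(B^jj!)^2$, which is (13).

If $j=l$, take $T$ violating Definition 4. Then
$$\kappa\,\nu(f-c)^2>\kappa(B^ll!)^2=164s^2\ge\nu_{\mathcal I}(f-c)^2,$$
so the step with $f-c$ is safe. Repeating this ends with a tame $\nu$. The same induction then gives (13) for all $j\le k$.

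*Case (b).* Before each step, standardize $x$ under the current $\nu$. This is possible because a hyperplane has $H_m$-mass at most $\delta$. For unit $v$, let $s_v$ be the $H$-standard deviation of $v^tx$. Since $\nu(|v^tx|\le2)\ge\frac34$, (12) gives $H(|v^tx|\le2)\ge0.1$, so $s_v\le16$. Thus (P) holds with constant $256\le K$, and the steps of case (a) are safe.

Whenever $\nu$ is tame we perform one more test, whose purpose is to secure (S). As formal series,
$$\log\nu e^{w^tx}=\log E_He^{w^tx}-\log\sum_j\frac{\langle E_HA_j,w^{\otimes j}\rangle}{j!}.$$
The first term on the right is quadratic, and $\|E_HA_j\|\le2B^jj!$ by (13). So the cumulant tensors of $\nu$ of orders $3,\dots,k$ have norms bounded in terms of $B$ and $k$. Form $V$ from these tensors as in (4), with a sufficiently small threshold depending only on $B$ and $\delta$. For $O$ fixing $V$, the moments of $v^tx$ and $(Ov)^tx$ up to order $k$ are then as close as we wish. By Lemma 3,
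$$|\nu\varphi(v^tx)-\nu\varphi((Ov)^tx)|\le3\delta\quad\text{for all }\delta\text{-smooth }\varphi.\tag{14}$$

Put $t=\sqrt\kappa/150$. Look for $v$ in a $\delta$-net of the unit sphere of $V^+$, and $c\in\mathbb R$, such that $\nu(|v^tx-c|\le2t)\ge\frac12$.

If they exist, (12) shows that this slab has $H$-mass at least $0.05$. Then $s_v\le32t$ and $|E_Hv^tx-c|\le2t+2s_v\le66t$. For $f=v^tx-c$ we obtain
$$\nu_{\mathcal I}f^2\le4(32^2+66^2)t^2\le\kappa\le\kappa\,\nu f^2.$$
We take this safe step and continue.

If they do not exist, we stop. Then $s_v\ge t/3$ for every unit $v$. Otherwise a slab of half-width $t$ would have $H$-mass above $0.997$, and hence $\nu$-mass at least $0.59$ by (12). Applying (14) to a trapezoidal function would give a net vector and a slab of half-width $2t$ with mass at least $0.59-3\delta-\delta/t>\frac12$, a contradiction. So (S) holds with constant $3/t=K$. ∎

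## REFERENCES

1. J. Adrover, R. Maronna, and V. Yohai, Relationships between maximum depth and projection regression estimates, *J. Statist. Plann. Inference* **105** (2002), 363–375.
2. N. Amenta, M. Bern, D. Eppstein, and S.-H. Teng, Regression depth and center points, *Discrete Comput. Geom.* **23** (2000), 305–323.
3. A. Bakshi and A. Prasad, Robust linear regression: Optimal rates in polynomial time, *in* "Proc. STOC," 2021.
4. P. Chaudhuri, On a geometric notion of quantiles for multivariate data, *J. Amer. Statist. Assoc.* **91** (1996), 862–872.
5. S. Compton and T. Schramm, Algorithms for adaptive and heteroskedastic linear regression at the computational threshold, arXiv:2608.18402, 2026.
6. I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, and D. Xie, Robust regression with adaptive contamination in response: Optimal rates and computational barriers, arXiv:2604.04228, 2026.
7. I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart, Robust estimators in high dimensions without the computational intractability, *SIAM J. Comput.* **48** (2019), 742–864.
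8. I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis, Agnostic proper learning of halfspaces under Gaussian marginals, *in* "Proc. COLT," 2021.
9. I. Diakonikolas, D. M. Kane, A. Pensia, and T. Pittas, Near-optimal algorithms for Gaussians with Huber contamination: Mean estimation and linear regression, *in* "Proc. NeurIPS," 2023.
10. I. Diakonikolas, J. Park, and C. Tzamos, ReLU regression with Massart noise, arXiv:2109.04623, 2021.
11. A. Frieze and R. Kannan, Quick approximation to matrices and applications, *Combinatorica* **19** (1999), 175–220.
12. C. Gao, Robust regression via multivariate regression depth, *Bernoulli* **26** (2020), 1139–1170.
13. V. Guruswami and P. Raghavendra, Hardness of solving sparse overdetermined linear systems: A 3-query PCP over integers, *ACM Trans. Comput. Theory* **1** (2009).
14. D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A* **69** (1995), 217–232.
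15. A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio, Agnostically learning halfspaces, *SIAM J. Comput.* **37** (2008), 1777–1805.
16. S. Karmalkar, A. R. Klivans, and P. K. Kothari, List-decodable linear regression, *in* "Proc. NeurIPS," 2019.
17. A. R. Klivans, K. Stavropoulos, K. Tian, and A. Vasilyan, The power of iterative filtering for supervised learning with (heavy) contamination, preprint, 2025.
18. P. K. Kothari, J. Steinhardt, and D. Steurer, Robust moment estimation and improved clustering via sum of squares, *in* "Proc. STOC," 2018.
19. A. Liu and J. Li, Clustering mixtures with almost optimal separation in polynomial time, *in* "Proc. STOC," 2022.
20. A. Pensia, V. Jog, and P.-L. Loh, Robust regression with covariate filtering: Heavy tails and adversarial contamination, arXiv:2009.12976, 2020.
21. P. J. Rousseeuw and M. Hubert, Regression depth, *J. Amer. Statist. Assoc.* **94** (1999), 388–402.
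22. S. Van Aelst and P. J. Rousseeuw, Robustness of deepest regression, *J. Multivariate Anal.* **73** (2000), 82–106.
23. S. Van Aelst, P. J. Rousseeuw, M. Hubert, and A. Struyf, The deepest regression method, *J. Multivariate Anal.* **81** (2002), 138–166.
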